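# On the Critical Gains of the Self-Organizing $Q^{-1/2}$ Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—The $Q^{-1/2}$ network of Chatterjee and Roychowdhury learns the inverse square root of a covariance matrix from one sample at a time. We ask how large its gain $\eta$ can be. For Gaussian inputs of large dimension $d$ and bounded condition number, the answer depends on $Q$ only through $\gamma=\eta\,\mathrm{tr}\,Q^{1/2}$, and there are two critical values. The weights can remain positive definite up to $\gamma=2/\sqrt e$, and bounded up to $\gamma=4/e$. Above each value, the corresponding property is lost within $O(d)$ samples from every bounded start. Below it, after a warm-up, the property persists for any multiple of $d$ samples. The lifetime is exponential in $d$ on a range extending beyond $2/\sqrt e$, so the network has a stable regime with indefinite weights. With an arbitrarily small correction of the update, the lifetime is exponential for all $\gamma<4/e$. An equation for the steady-state spectrum is also derived.**

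***Index Terms*—Adaptive whitening, critical gain, feature extraction networks, random Riccati recursions.**

## I. Introduction

Chatterjee and Roychowdhury [1] built networks for Gaussian, linear discriminant, and Bhattacharyya distance features on a common first layer. Given inputs $\mathbf x_k\in R^d$ with covariance $Q$, that layer is trained by

$$W_{k+1}=W_k+\eta\,(I-W_k\mathbf x_k\mathbf x_k^TW_k).\tag{1}$$

Their analysis uses a small gain that decreases to zero, and its target is $Q^{-1/2}$. A network that must keep adapting needs a constant gain, and the gain limits its speed, since no eigenvalue of $W_k$ can grow by more than $\eta$ per sample. We therefore ask for the largest constant gain at which (1) can operate.

A rare large Gaussian sample can upset the network at any gain, so we measure stability by lifetime. In the setting below, the natural unit of time is $1/\eta$ samples, which is of order $d$.

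### A. Results Obtained in this Study

Let $\gamma=\eta\,\mathrm{tr}\,Q^{1/2}$. For large $d$ there are three regimes.

1. For $\gamma<2/\sqrt e\approx1.213$, the network has a positive definite steady state.
2. For $2/\sqrt e<\gamma<4/e\approx1.472$, positive definiteness is lost within $O(d)$ samples from every bounded start. The network nevertheless has a bounded steady state, which is indefinite at every step.
3. For $\gamma>4/e$, divergence sets in within $O(d)$ samples from every bounded start.

The steady states are reached by a warm-up of $O(d)$ samples with a normalized update. Algorithm (1) then maintains them for any fixed multiple of $d$ samples. It maintains them for $e^{cd}$ samples when $\gamma\le\gamma_1$, where $\gamma_1>2/\sqrt e$ is an absolute constant. If the last term of (1) may be multiplied by factors arbitrarily close to one, the lifetime is exponential for every $\gamma<4/e$. Such factors do not prevent divergence above $4/e$.

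### B. State-of-the-Art Gain Conditions

*The $Q^{-1/2}$ Algorithm:* Lemma 5 of [1] states a sufficient gain bound for nonnegative definiteness with bounded inputs. That bound is $O(d^{-3/2})$ for inputs of norm comparable to $\sqrt d$. Later work accelerates the algorithm by selecting the gain at each step [2], [3]. Godichon-Baggioni, Lu, and Portier [4] use the recursion for full-matrix AdaGrad, with decreasing gains and a truncation that enforces positive definiteness. They leave the effect of the dimension open. We know of no earlier determination of a critical gain for (1).

*Linear Adaptive Filters:* The exact mean-square critical gain of the LMS filter is known for Gaussian data, and is close to $2/\mathrm{tr}\,Q$ in high dimension [5], [6]. It follows from a closed linear recursion for second moments. The moments of (1) do not close in this way.

*Random Riccati Recursions:* Vakili and Hassibi [7] studied steady-state spectra of random Riccati recursions by Stieltjes transforms, and their work is the closest to ours in method. When (1) is read as a Kalman covariance recursion, however, its noise variance is set by feedback and can be negative.

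Section II reviews the required identities. Section III treats gains above the critical values, and Section IV treats gains below them. Section V concludes. The longer proofs are in the Appendix.

## II. Riccati Recursions and Determinants

The material in this section is standard in linear estimation [8] and its indefinite extension [9].

### A. Factorization and Least Squares

We consider the more general recursion

$$W_{k+1}=W_k+\eta\,(I-\pi_k^{-1}W_k\mathbf x_k\mathbf x_k^TW_k),\tag{2}$$

where $W_0$ is symmetric and $\pi_k>0$ may depend on $\mathbf x_0,\dots,\mathbf x_k$. Algorithm (1) has $\pi_k=1$. For $0\le j,k<n$, define the *noise levels* $a_k$ and the matrix $K$ by

$$a_k=\pi_k-\eta\,\mathbf x_k^TW_k\mathbf x_k,\qquad K_{jk}=\eta\,\mathbf x_j^T\big(W_0+\eta\min(j,k)I\big)\mathbf x_k.\tag{3}$$

Let $A=\mathrm{diag}(a_k)$ and $\Pi=\mathrm{diag}(\pi_k)$. Let $L$ be strictly lower triangular with $L_{kj}=\eta\,\mathbf x_k^TW_j\mathbf x_j/\pi_j$. Summing (2) up to time $j\le k$ and multiplying by $\eta\mathbf x_k^T$ and $\mathbf x_j$ gives

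$$K+A=(I+L)\Pi(I+L)^T.\tag{4}$$

Thus, along every trajectory of (1), *the matrix $K+A$ is positive definite and has determinant one*. Both critical gains come from this constraint.

A *path* is a sequence of vectors with $\mathbf p_j=\mathbf p_{j+1}+\sqrt\eta\,\phi_j\mathbf x_j$ for some scalars $\phi_j$. Minimizing over one $\phi_j$ at a time gives

$$\mathbf v^TW_k\mathbf v=\min_{\mathbf p_k=\mathbf v}\Big\{\mathbf p_0^TW_0\mathbf p_0+\sum_{j<k}\big(\eta\|\mathbf p_{j+1}\|^2+a_j\phi_j^2\big)\Big\}.\tag{5}$$

For $\mathbf v=0$, the cost in braces is $\phi^T(K+A)\phi$. We also note that

$$\eta\,\mathbf x_k^TW_{k+1}\mathbf x_k=a_k-a_k^2/\pi_k+\eta^2\|\mathbf x_k\|^2.\tag{6}$$

### B. The Scalar Problem in Continuous Time

Fix $T>0$ and $\rho\ge1$. Let $\mathbf e_t$ be Hilbert space vectors with $\langle\mathbf e_t,\mathbf e_{t'}\rangle=\rho+\min(t,t')$. For bounded $V$, put $\Gamma(V)=\int_0^TV(t)\,\mathbf e_t\otimes\mathbf e_t\,dt$. For $V\ge0$, define

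$$D(V)=\ln\det(I+\Gamma(V)),\qquad G_V(t)=\langle\mathbf e_t,(I+\Gamma(V))^{-1}\mathbf e_t\rangle.\tag{7}$$

Let $q$ and $r$ solve

$$\dot q=V-q^2,\quad q(0)=1/\rho,\qquad-\dot r=V-r^2,\quad r(T)=0.\tag{8}$$

The innovations and two-filter formulas for an observed Brownian motion give

$$D(V)=\int_0^T\frac Vq\,dt,\qquad G_V=\frac1{q+r},\qquad\dot G_V=\frac{q-r}{q+r}.\tag{9}$$

## III. Gains Above the Critical Values

### A. Assumptions and Conventions

*Assumption (A1):* The $\mathbf x_k$ are independent $N(0,Q)$ vectors, with $I\preceq Q\preceq\kappa I$.

*Assumption (A2):* The numbers $\kappa$ and $\gamma=\eta\,\mathrm{tr}\,Q^{1/2}$ are fixed as $d\to\infty$.

Rescaling $Q$, $W_k$, and $\eta$ shows that A1 covers every bounded condition number. We have $\gamma/\sqrt\kappa\le\eta d\le\gamma$. Let $\lambda_i$ be the eigenvalues of $Q$. In proofs we pass to a subsequence on which $\eta\sum_i\delta_{\lambda_i}$ converges to a measure $\nu$. Its mass is at most $\gamma$, and $\int\sqrt\lambda\,d\nu=\gamma$.

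Constants $C$ depend only on $\gamma$, $\kappa$, and the bound $R$ introduced below. We write *w.o.p.* for "with probability at least $1-e^{-cd}$ for large $d$." The exponent $c>0$ may also depend on fixed tolerances and horizons.

We use standard Gaussian estimates [10]. If $B$ is symmetric and independent of $\mathbf x_k$, then for fixed $b,\varepsilon>0$ and large $d$,

$$P\big(\|B\|\le b,\ \ |\eta\,\mathbf x_k^TB\mathbf x_k-\eta\,\mathrm{tr}\,QB|>\varepsilon\big)\le e^{-cd}.\tag{10}$$

If $X$ has at most $T/\eta$ inputs as columns, then $\eta\|X\|^2\le C(1+T)$ w.o.p. If it has $4d$ columns, then $I/C\preceq\eta XX^T\preceq CI$ w.o.p.

### B. The Limiting Determinant

The first lemma is a deterministic equivalent of the kind developed in [11]. We need a version that allows negative noise levels.

**Lemma 1:** Let A1 and A2 hold, $W_0=\rho I$, and $\eta n\to T$. Let $S=K+\mathrm{diag}(a_k)$, where the $a_k$ are deterministic and $a_k=a(\eta k)+o(1)$ uniformly, with $a$ continuous. Suppose $P(S\succeq\zeta I)$ is bounded away from zero for some $\zeta>0$.

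Along a subsequence there are continuous functions $0<\sigma_z\le1/(\zeta+z)$ on $[0,T]$, depending continuously on $z\ge0$ in the uniform norm, such that

$$\frac1{\sigma_z}=a+z+\int\lambda\,G_{\lambda\sigma_z}\,d\nu(\lambda).\tag{11}$$

Write $\sigma=\sigma_0$. On the event $S\succeq\zeta I$, in probability, $\eta\sum_kf(\eta k)(S^{-1})_{kk}\to\int f\sigma$ for continuous $f$, and

$$\eta\ln\det S\to\Psi:=\int D(\lambda\sigma)\,d\nu+\int_0^T(a\sigma-1-\ln\sigma)\,dt.\tag{12}$$

*Proof:* See the Appendix. □

**Lemma 2:** In Lemma 1, whatever the function $a$,

$$\Psi\ge2T\ln(e\gamma/4)-\gamma\,(2+\ln(1+T)).\tag{13}$$

If $a\ge0$, then also

$$\Psi\ge2T\ln(\sqrt e\,\gamma/2)-\gamma\,(2+\ln(1+T)).\tag{14}$$

*Proof:* Let $V>0$ be continuous, $G=G_V$, and $\Lambda=\int_0^T(2G)^{-1}dt$. Equations (8) and (9) give $|\dot G|\le1$ and

$$\frac Vq=\frac1{2G}+\frac d{dt}\ln(q\sqrt G),\qquad VG=\frac{\ddot G}2+\frac{1-\dot G^2}{4G}.$$

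The quantity $q\sqrt G$ is at most $\rho^{-1/2}$ at time $0$ and at least $(\rho+T)^{-1/2}$ at time $T$. Hence $D(V)\ge\Lambda-\frac12\ln(1+T)$.

The second identity gives $\int VG\le1+\Lambda/2$. Since $\sqrt V\le VG+1/(4G)$, it follows that $\int\sqrt V\le1+\Lambda$. With $\ell=2+\ln(1+T)$, we obtain

$$D(V)\ge\int\sqrt V-\ell,\qquad D(V)-\int VG\ge\frac12\int\sqrt V-\ell.$$

By (11), $a\sigma-1=-\int\lambda\sigma G_{\lambda\sigma}\,d\nu$. The second bound therefore yields

$$\Psi\ge\int_0^T\Big(\frac\gamma2\sqrt\sigma-\ln\sigma\Big)dt-\gamma\ell.$$

The integrand is smallest at $\sqrt\sigma=4/\gamma$, which proves (13). If $a\ge0$, we drop $a\sigma$ from (12) and use the first bound. The integrand becomes $\gamma\sqrt\sigma-1-\ln\sigma$, which is smallest at $\sqrt\sigma=2/\gamma$. This proves (14). □

### C. Loss of Definiteness and Divergence

To compare these bounds with (4), we must remove the dependence of $A$ on the data and allow an arbitrary initial matrix.

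**Lemma 3:** Let A1 and A2 hold, and let $W_0$ be deterministic with $\|W_0\|\le R$, where $R\ge4$. For each $T\ge2$ there is $\varepsilon_0=\varepsilon_0(\gamma,\kappa,R,T)\in(0,1/2]$ with the following property.

Suppose $|\pi_k-1|\le\varepsilon_0$ for all $k$. Suppose also that, with probability bounded away from zero, $W_k\succeq-RI$ for all $k\le T/\eta$. Then along a subsequence there is a matrix $S$ as in Lemma 1, with horizon in $[T-1,T]$, for which $\Psi\le C\ln T$. If the hypothesis holds with $W_k\succeq0$, then one may take $a\ge0$.

*Proof:* See the Appendix. □

**Theorem 1:** Let A1 and A2 hold, $\gamma>2/\sqrt e$, and $R\ge4$. There are $T,\varepsilon_0>0$, depending only on $\gamma,\kappa,R$, for which the following holds. For every symmetric $W_0$ with $\|W_0\|\le R$, and every recursion (2) with $|\pi_k-1|\le\varepsilon_0$, including (1), with probability tending to one:

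1. Some $W_k$ with $k\le T/\eta$ has a negative eigenvalue.
2. If $\gamma>4/e$, then $\lambda_{\min}(W_k)\le-(5/4)^{\eta k-T}$ for all $k\ge T/\eta$.

*Proof:* For large $T$, the bound $\Psi\le C\ln T$ contradicts (14). Lemma 3 then proves 1). If $\gamma>4/e$, the same bound contradicts (13). Hence, with probability tending to one, an eigenvalue below $-4$ appears by time $T/\eta$.

At the first such time, fix a corresponding unit eigenvector $\mathbf v$ and put $w_k=-\mathbf v^TW_k\mathbf v$. Since $\|Q^{1/2}W_k\mathbf v\|\ge|w_k|$, from then on

$$w_{k+1}\ge w_k-\eta+\tfrac12\eta\,w_k^2\xi_k^2,$$

where the $\xi_k$ are independent standard normal variables.

Divide time into stages of $\lfloor1/\eta\rfloor$ steps. Call a stage good if $\eta\sum\xi_k^2\ge2/3$, which holds w.o.p. A stage that starts at $w\ge4$ stays at or above $w-1\ge3w/4$. A good one ends at or above $w-1+(w-1)^2/3\ge3w/2$.

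By a union bound, w.o.p. at least three quarters of the first $l$ stages are good, simultaneously for all $l$. Since $(3/2)^{3/4}(3/4)^{1/4}>5/4$, induction gives $w_k\ge3(5/4)^l$ throughout stage $l+1$. This proves 2). □

## IV. Gains Below the Critical Values

Throughout this section A1 and A2 hold and $\gamma<4/e$. Define $s\in(0,2)$ and $a_*$ by

$$\gamma=2se^{-s/2},\qquad a_*=(1-s)e^{-s}.\tag{15}$$

The sign of $a_*$ changes at $s=1$, that is, at $\gamma=2/\sqrt e$. Moreover,

$$a_*+\gamma^2/16=e^{-s}(1-s/2)^2>0.$$

### A. A Normalized Algorithm

The next lemma shows that (5) tolerates negative noise levels above $-\gamma^2/16$.

**Lemma 4:** For $0<\alpha<\gamma^2/16$ there are $\rho_0,c>0$ such that, w.o.p., every path on every interval $[i,k]\subset[0,e^{cd}]$ satisfies

$$\alpha\sum_{j=i}^{k-1}\phi_j^2\le\rho_0\big(\|\mathbf p_i\|^2+\|\mathbf p_k\|^2\big)+\eta\sum_{j=i}^{k-1}\|\mathbf p_{j+1}\|^2.\tag{16}$$

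*Proof:* See the Appendix. □

Fix such an $\alpha$ and a $\beta\in(0,1)$ with $a_*+(1-\beta)\alpha\ge2\beta$, and put $\rho=\rho_0+1$. The *normalized algorithm* is (2) with

$$W_0^*=\rho I,\qquad\pi_k^*=a_*+\eta\,\mathbf x_k^TW_k^*\mathbf x_k.$$

Call a stretch of inputs *regular* if (16) holds on all its subintervals, $\eta\|\mathbf x_j\|^2\le C$ for each input, and $I/C\preceq\eta XX^T\preceq CI$ for any $4d$ consecutive inputs. The first $e^{cd}$ inputs are regular w.o.p.

**Lemma 5:** Run (2) from $\rho I$ on regular inputs, with noise levels $a_j=a_*+u_j$, where $|u_j|\le\beta$. Then:

1. $K+A\succeq\beta I$, $\ \beta\le\pi_k\le C$, and $\|W_k\|\le C$.
2. Restarting from $\rho I$ at time $i$, with the same noise levels, changes $W_k$ by at most $Ce^{-\eta(k-i)/C}$ in norm.
3. There are vectors $\mathbf f_{kj}$, depending only on the inputs before time $k$, such that for $l\le k$,

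$$W_k=W_k^*+\sum_{j<k}u_j\mathbf f_{kj}\mathbf f_{kj}^T+O\Big(\max_{j<k}u_j^2\Big),\qquad\Big\|\sum_{j<l}\mathbf f_{kj}\mathbf f_{kj}^T\Big\|\le Ce^{-\eta(k-l)/C}.\tag{17}$$

*Proof:* Put $E_l=\|\mathbf p_0\|^2+\sum_{j<l}(\eta\|\mathbf p_{j+1}\|^2+\phi_j^2)$. By (16), the cost in (5) up to time $l$ is at least $\beta E_l-\rho_0\|\mathbf p_l\|^2$. Taking $\mathbf p_l=0$ gives $K+A\succeq\beta I$. Its successive pivots $\pi_k$ are therefore at least $\beta$, so the recursion is well defined. Also $W_l\succeq-\rho_0I$.

For $l\ge4d$, use $\phi=-\sqrt\eta X^T(\eta XX^T)^{-1}\mathbf v$ on the last $4d$ steps and zero before. This path vanishes up to time $l-4d$ and costs at most $C\|\mathbf v\|^2$. For smaller $l$, we have $W_l\preceq(\rho+4\gamma)I$. This proves 1).

Initial segments of an optimal path are optimal, so along such a path $E_l\le C\|\mathbf p_l\|^2$. Hence $E_l-E_{l-1}\ge\eta E_l/C$, which gives

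$$E_l\le Ce^{-\eta(k-l)/C}\|\mathbf v\|^2.$$

For 2), let $\tilde W$ be the restarted sequence. We may assume $\eta(k-i)>2$. Some $l\in(i,i+2/\eta]$ then has $\|\mathbf p_l\|^2\le Ce^{-\eta(k-i)/C}\|\mathbf v\|^2$. Using the same path from time $l$ onward gives

$$\mathbf v^T(\tilde W_k-W_k)\mathbf v\le\mathbf p_l^T(\tilde W_l-W_l)\mathbf p_l.$$

Interchanging the two sequences proves 2).

For 3), write the minimizer at noise level $a_*$ as $\phi_j^*=\mathbf f_{kj}^T\mathbf v$. The bound on $E_l$ gives the second part of (17). With $w_j=u_j\phi_j^*$, completing the square gives

$$\mathbf v^TW_k\mathbf v=\mathbf v^TW_k^*\mathbf v+\sum_ju_j(\phi_j^*)^2-\mathbf w^T(K+A)^{-1}\mathbf w,$$

which gives the first part. □

### B. The Steady State

By (17), the response of $\eta\,\mathrm{tr}\,QW_k$ to earlier noise levels is described by the measure

$$\mu_k=\eta\sum_{j<k}(\mathbf f_{kj}^TQ\mathbf f_{kj})\,\delta_{\eta(k-j)}.$$

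We say that a quantity indexed by $k$ *settles at* a value if, for each $\varepsilon>0$, there are $T_0,c>0$ such that w.o.p. it is within $\varepsilon$ of that value for all $T_0/\eta\le k\le e^{cd}$. For measures we use the bounded Lipschitz distance.

**Lemma 6:** Every sequence of dimensions has a subsequence along which $\eta\,\mathrm{tr}\,QW_k^*$ settles at $1-a_*$ and $\mu_k$ settles at a deterministic measure $\mu$. The function $\sigma(\tau)=1+\mu[0,\tau]$ takes values in $[1,e^s]$, has a bounded continuous derivative, and satisfies

$$\sigma'(\tau)\ge\sigma(\tau)^2\int\lambda\,e^{-2\sqrt\lambda\,\vartheta(\tau)}\,d\nu,\qquad\vartheta(\tau)=\int_0^\tau\sqrt\sigma.\tag{18}$$

*Proof:* See the Appendix. □

The conclusions of Theorems 2 and 3 only weaken as $T_0$ increases and $c$ decreases. It is therefore enough to prove them along a subsequence of any given sequence of dimensions.

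**Theorem 2:** For every $\gamma<4/e$, w.o.p. $\|W_k^*\|\le C$ for all $k\le e^{cd}$. The factor $\pi_k^*$ settles at $1$, and $\eta\,\mathrm{tr}\,QW_k^*$ settles at $1-a_*$. For each sufficiently large $z$, the quantity $\eta\,\mathrm{tr}(W_k^*+zQ^{-1/2})^{-1}$ settles at the unique positive solution $\chi$ of

$$e^{-\chi}+z^2\chi=a_*+\gamma z.\tag{19}$$

*Proof:* Lemmas 5 and 6 and (10) give everything except (19). Put $Z=zQ^{-1/2}$ and $P_k=(W_k^*+Z)^{-1}$. Step 1 in the proof of Lemma 6 also applies to $\eta\,\mathrm{tr}P_k$, because inversion preserves the rank of a difference and is Lipschitz here. Along a subsequence this quantity therefore settles at some $\chi$.

By the matrix determinant lemma, the increment of $\ln\det(W_k^*+Z)$ is

$$\eta\,\mathrm{tr}P_k+\ln\big(1-\eta\,\mathbf x_k^TW_k^*P_kW_k^*\mathbf x_k/\pi_k^*\big)+O(\eta).$$

Since $W_k^*P_kW_k^*=W_k^*-Z+ZP_kZ$, the increment settles at $\chi+\ln(a_*+\gamma z-z^2\chi)$. The sum of $d^2$ increments is $O(d)$, so this value is zero. The left side of (19) increases in $\chi\ge0$ when $z>1$, which gives uniqueness. □

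### C. Stability of the Original Algorithm

We now remove the normalization. The noise level is then set by feedback, whose characteristic function is

$$F(z)=\sigma(0)+\int_0^\infty e^{-z\tau}\sigma'(\tau)\,d\tau.$$

**Lemma 7:** There is an absolute constant $\gamma_1\in(2/\sqrt e,\,4/e)$ such that, for $\gamma\le\gamma_1$, $F$ has no zero in $\mathrm{Re}\,z\ge0$.

*Proof:* See the Appendix. □

**Theorem 3:** Let $\gamma<4/e$ and $\varepsilon,T>0$. There are $T_0,c>0$ with the following property. Fix $k_0\in[T_0/\eta,d^2]$ and run algorithm (1) from $W_{k_0}=W_{k_0}^*$. Then w.o.p.:

1. $\|W_k-W_k^*\|\le\varepsilon$ for $k_0\le k\le k_0+T/\eta$.
2. If $\gamma\le\gamma_1$, the same bound holds for $k_0\le k\le e^{cd}$.
3. At all these times, $W_k$ is positive definite if $\gamma<2/\sqrt e$ and indefinite if $\gamma>2/\sqrt e$.

*Proof:* Put $u_k=0$ for $k<k_0$, and $u_k=1-a_*-\eta\,\mathbf x_k^TW_k\mathbf x_k$ for $k\ge k_0$. Fix a small $\delta\le\beta$, and apply Lemma 6 and (10) with tolerance $\delta^2$. Suppose $k_1$ is the first time in the stated range with $|u_{k_1}|>\delta$. Lemma 5 applies to $W_k$ for $k\le k_1$, since $W_k$ involves only earlier noise levels.

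Let $U$ be the piecewise linear function that vanishes up to time $\eta k_0$ and satisfies

$$U(\eta k)=\eta\,\mathrm{tr}\,Q(W_{k_0}-W_k),\qquad k_0\le k\le k_1.$$

It is bounded by $C$ and is $C$-Lipschitz, and $u_k=U(\eta k)+O(\delta^2)$. On the other hand, (17) and Lemma 6 give

$$u_k=-\int U(\eta k-\tau)\,d\mu(\tau)+O(\delta^2).$$

Thus, for large $d$ and $t\le\eta k_1$,

$$\Big|\sigma(0)U(t)+\int_0^\infty\sigma'(\tau)U(t-\tau)\,d\tau\Big|\le C\delta^2.\tag{20}$$

In case 1), Gronwall's inequality gives $|U|\le Ce^{CT}\delta^2$.

In case 2) we use the Paley–Wiener theorem [12, Ch. 2]: if $h\in L^1(0,\infty)$ and its Laplace transform differs from $-1$ on $\mathrm{Re}\,z\ge0$, then the equation $U+h*U=f$ has an integrable resolvent kernel. Lemma 7 allows us to take $h=\sigma'/\sigma(0)$. Hence (20) gives $|U|\le C'\delta^2$, with $C'$ independent of $\delta$ and of the horizon.

In both cases, a sufficiently small $\delta$ contradicts $|u_{k_1}|>\delta$. So $|u_k|\le\delta$ throughout, and (17) gives $\|W_k-W_k^*\|\le C\delta$.

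For 3), take also $\delta<|a_*|/2$. If $a_*>0$, all noise levels are positive, and (5) gives $W_k\succeq\eta I$. If $a_*<0$, then (6) gives $\mathbf x_{k-1}^TW_k\mathbf x_{k-1}<0$, while $\mathrm{tr}\,QW_k>0$. □

*Further Remarks on the Steady State:* The matrix $Q^{1/4}W_k^*Q^{1/4}$ would be the identity under exact learning. Equation (19) determines the Stieltjes transform of its spectrum when a unit eigenvector $\mathbf v$ receives weight $\eta\,\mathbf v^TQ^{1/2}\mathbf v$. This weighted spectrum is the same for all $Q$ with the same $\gamma$.

The network also underestimates its target. The ratio $\mathrm{tr}\,QW_k^*/\mathrm{tr}\,Q^{1/2}$ settles at $(1-a_*)/\gamma$. This equals $\sqrt e/2\approx0.824$ at the first critical gain and tends to $\frac12\cosh1\approx0.772$ at the second.

## V. Concluding Remarks

In high dimension, the $Q^{-1/2}$ network has the two critical gains

$$\eta=\frac2{\sqrt e\;\mathrm{tr}\,Q^{1/2}}\qquad\text{and}\qquad\eta=\frac4{e\;\mathrm{tr}\,Q^{1/2}}.$$

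Positive definiteness, on which the analyses in [1] and [4] rely, fails at the first. It is not necessary for bounded operation, which remains possible up to the second.

The results have three limitations. First, for the uncorrected algorithm with $\gamma_1<\gamma<4/e$, we prove a lifetime exceeding every multiple of $d$, but not an exponential one. Extending Lemma 7 would close this gap. Second, our warm-up uses the value of $\gamma$, and we do not claim that every start reaches the steady state. Third, non-Gaussian inputs and unbounded condition numbers are not treated.

## Appendix

### Proof of Lemma 1

Diagonalize $Q$, and let $x_{ki}$ be coordinate $i$ of $\mathbf x_k$. Then $K=\sum_{i=1}^dY_iY_i^*$, where the operators

$$(Y_i\mathbf h)_k=\sqrt\eta\,x_{ki}\langle\mathbf e_{\eta k},\mathbf h\rangle$$

are independent and $\mathrm{tr}\,Y_iY_i^*$ has bounded moments. By the Schur product theorem, $\|K\|\le(\rho+\eta n)\eta\|X\|^2$, which is bounded w.o.p.

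First let $z\ge2+\max|a|$. Put $\Sigma=(S+zI)^{-1}$, $\Sigma_i=(S+zI-Y_iY_i^*)^{-1}$, and $\Phi=\mathrm{diag}(f(\eta k))$. Both resolvents have norm at most one, and their difference has trace norm at most $\mathrm{tr}\,Y_iY_i^*$. The Efron–Stein inequality [13] gives $\mathrm{Var}(\eta\,\mathrm{tr}\,\Phi\Sigma)=O(\eta)$.

Let $m_k$ be the spectral measure of $S$ at coordinate $k$. The functions $f(t)/(x+z)$ span a dense subspace on the relevant compact set. So along a subsequence, $\eta\sum_k\delta_{\eta k}\otimes m_k$ converges in probability to a deterministic measure $dt\,m_t(dx)$. By hypothesis, this measure is carried by $x\ge\zeta$. Define

$$\sigma_z(t)=\int\frac{m_t(dx)}{x+z}.$$

This gives the stated bounds, the continuity in $z$, and the limit for $(S^{-1})_{kk}$.

Given $\Sigma_i$, the operator $Y_i^*\Phi\Sigma_iY_i$ has mean

$$\lambda_i\eta\sum_k(\Phi\Sigma_i)_{kk}\,\mathbf e_{\eta k}\otimes\mathbf e_{\eta k}.$$

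Its fluctuation in Hilbert–Schmidt norm, and the fluctuation of its trace, have mean square $O(\eta^2\|\Phi\Sigma_i\|_{HS}^2)=O(\eta)$. In both senses it therefore approaches $\Gamma(\lambda_if\sigma_z)$, uniformly in $i$.

The Woodbury identity gives

$$\mathrm{tr}\,\Phi\Sigma Y_iY_i^*=\mathrm{tr}\big[Y_i^*\Phi\Sigma_iY_i\,(I+Y_i^*\Sigma_iY_i)^{-1}\big].$$

We may pass to the limit here, since $\mathrm{tr}[H'(I+H)^{-1}]=\mathrm{tr}H'-\mathrm{tr}[H'H(I+H)^{-1}]$. Substituting in $\mathrm{tr}\,\Phi=\mathrm{tr}\,\Phi\Sigma(S+zI)$ yields

$$\int f\,dt=\int f\sigma_z\Big(a+z+\int\lambda G_{\lambda\sigma_z}d\nu\Big)dt.$$

Both sides are real analytic for $z>-\zeta$, so (11) holds for all $z\ge0$. Its right side is continuous in $t$, so $\sigma_z$ has a continuous version.

Finally, consider the right side of (12) with $a+z$ and $\sigma_z$ in place of $a$ and $\sigma$. By (11) it is stationary in $\sigma_z$, so its $z$-derivative is $\int\sigma_z$. It equals $T\ln z+o(1)$ as $z\to\infty$. Hence it equals $\iint\ln(x+z)\,m_t(dx)\,dt$, which proves (12). □

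### Proof of Lemma 3

Let $n=\lfloor T/\eta\rfloor$. We work on the assumed event, where $\|W_k\|\le R+T$, and discard events of vanishing probability. In particular, $\eta\|\mathbf x_k\|^2\le C$. No constant $C$ depends on $T$.

*Step 1: A bound on the inverse.* For $k>j$, entry $(k,j)$ of $(I+L)^{-1}$ is $-\mathbf x_k^T\mathbf u_{kj}$, where

$$\mathbf u_{j+1,j}=\eta W_j\mathbf x_j/\pi_j,\qquad\mathbf u_{k+1,j}=(I-\eta W_k\mathbf x_k\mathbf x_k^T/\pi_k)\,\mathbf u_{kj}.$$

Put $H_k=\sum_{j<k}\mathbf u_{kj}\mathbf u_{kj}^T$, $N_k=1+\mathrm{tr}H_k$, and $\xi_k=\mathbf x_k^T(H_k+W_kH_kW_k)\mathbf x_k/N_k$. Expanding the recursion and using $\pi_k\ge1/2$ gives

$$N_{k+1}\le N_k\big(1+CT^2\eta\,(1+\xi_k)\big).$$

While $\|W_k\|\le R+T$, the conditional mean of $\xi_k$ is at most $CT^2$ and its conditional variance is at most $CT^4$. Chebyshev's inequality gives $\eta\sum\xi_k\le CT^3$ with probability tending to one. By (4), for some $C_1=C_1(\gamma,\kappa,R)\ge1$,

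$$\eta\,\mathrm{tr}(K+A)^{-1}\le2\eta\sum_k(1+N_k\xi_k)\le e^{C_1T^5}.$$

Set $\zeta=e^{-C_1T^5}$ and $\varepsilon_0=\zeta/8$.

*Step 2: Deterministic noise levels.* By (10), $a_k$ is within $\zeta/4$ of $1-\eta\,\mathrm{tr}\,QW_k$. As a function of $\eta k$, the latter is bounded by $CT$ and is $CT^2$-Lipschitz. Such functions have a finite $\zeta/4$-net that does not depend on $d$.

Shift the net upward by $3\zeta/2$. Along a subsequence, one fixed continuous function $a$ then satisfies

$$\zeta\le a(\eta k)-a_k\le2\zeta\quad\text{for all }k<n$$

with probability bounded away from zero. On this event, $S_0=K+\mathrm{diag}(a(\eta k))$ satisfies $S_0\succeq\zeta I$ and

$$\eta\ln\det S_0\le\eta\sum_k\ln\pi_k+2\zeta\eta\,\mathrm{tr}(K+A)^{-1}\le3.$$

If all $W_k\succeq0$, then (6) gives $a_k\ge-C\eta$, and so $a\ge0$.

*Step 3: Replacing $W_0$.* Delete the first $m=\lceil T^{-5}/\eta\rceil$ rows and columns of $S_0$ to obtain $S_1$. The Schur complement of $S_1$ in $S_0$ is at least $\zeta I$, so

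$$\eta\ln\det S_1\le3+\eta m\ln(1/\zeta)\le C.$$

Let $X=[\mathbf x_m,\dots,\mathbf x_{n-1}]$, $B=\eta XS_1^{-1}X^T$, and $J_j=W_0+\eta jI$. The diagonal entries of that Schur complement are positive, which means that

$$\eta\,\mathbf x_j^TJ_jBJ_j\mathbf x_j\le(S_0)_{jj}\le CT,\qquad j<m.$$

The matrix $B$ is independent of these $\mathbf x_j$, and $\|B\|\le CT/\zeta$ on our event. Hence (10) gives $\eta\|B^{1/2}J_j\|_{HS}^2\le CT$. Since $J_{m-1}-J_0=\eta(m-1)I$, the triangle inequality gives $\eta\,\mathrm{tr}B\le CT^{11}$.

Put $\rho=R+1$ and $S=S_1+\eta X^T(\rho I-J_m)X$. This matrix has the form required in Lemma 1, with horizon $T-T^{-5}$, and $S\succeq\zeta I$ on our event. Moreover,

$$\ln\det S-\ln\det S_1\le\ln\det(I+2\rho B)\le d\ln(1+2\rho\,\mathrm{tr}B/d).$$

Thus $\eta\ln\det S\le C\ln T$ with probability bounded away from zero, and $\Psi\le C\ln T$. □

### Proof of Lemma 4

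We use Gordon's theorem [14]. Suppose two continuous centered Gaussian processes on a product of compact sets, indexed by $(\phi,U)$, have equal covariances when $\phi=\phi'$, and the first has covariances at least as large otherwise. Add the same continuous deterministic function to both. Then $\min_\phi\max_U$ is stochastically at least as large for the first. A comparison with several independent blocks, of the type used below, appears in [15].

*Step 1: One window.* Consider $N$ consecutive blocks $X_b=Q^{1/2}\Xi_b$ of $m$ inputs each. Here $N$ is fixed and $h=\eta m$ tends to a positive constant. Let $\phi=(\phi_1,\dots,\phi_N)$ be a unit vector with blocks in $R^m$. Let $(U_1,\dots,U_N)$, with $U_b\in R^d$, range over a ball of large fixed radius. Put $U_0=U_{N+1}=0$ and $\tilde U_b=Q^{1/2}U_b$.

With independent standard Gaussian $\xi_b\in R$, $\mathbf g_b\in R^d$, and $\mathbf h_b\in R^m$, compare

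$$\sum_b\big(\tilde U_b^T\Xi_b\phi_b+\xi_b\|\tilde U_b\|\|\phi_b\|\big)\quad\text{and}\quad\sum_b\big(\|\phi_b\|\,\mathbf g_b^T\tilde U_b+\|\tilde U_b\|\,\mathbf h_b^T\phi_b\big).$$

The difference of their covariances is

$$\sum_b\big(\|\phi_b\|\|\phi_b'\|-\phi_b^T\phi_b'\big)\big(\|\tilde U_b\|\|\tilde U_b'\|-\tilde U_b^T\tilde U_b'\big).$$

It is nonnegative and vanishes at $\phi=\phi'$, so the theorem applies. Multiply both processes by $2\sqrt\eta$ and subtract $h^{-1}\sum_{b=0}^N\|U_{b+1}-U_b\|^2$.

Fix $\varepsilon>0$ and $\theta=16/\gamma^2$. In the second process, w.o.p.,

$$2\sqrt\eta\,\|\tilde U_b\|\,\mathbf h_b^T\phi_b\ge-\theta h\|\tilde U_b\|^2-(\theta^{-1}+\varepsilon)\|\phi_b\|^2.$$

Let $\Delta$ be the $N\times N$ tridiagonal matrix with entries $-1,2,-1$, and put $M_i=(\Delta/h+\theta h\lambda_iI)^{-1}$. In an eigenbasis of $Q$, the terms involving $U$ now have maximum

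$$\sum_{b,b'}\|\phi_b\|\|\phi_{b'}\|\;\eta\sum_i\lambda_i\,g_{bi}g_{b'i}(M_i)_{bb'}.$$

The maximizer has bounded norm w.o.p. The inner sums concentrate at their means, which vanish for $b\ne b'$. Also, $\sqrt\eta\,|\xi_b|$ is arbitrarily small w.o.p. Put

$$\alpha_b=\eta\sum_i\lambda_i(M_i)_{bb}-\theta^{-1}-3\varepsilon.$$

Subtract $\sum_b\alpha_b\|\phi_b\|^2$ from both processes and apply Gordon's theorem. We find that w.o.p., for all $\phi$,

$$\sup_U\Big\{2\sqrt\eta\sum_bU_b^TX_b\phi_b-h^{-1}\sum_b\|U_{b+1}-U_b\|^2\Big\}\ge\sum_b\alpha_b\|\phi_b\|^2.$$

For a path in a window starting at time $j$, summation by parts gives

$$\sqrt\eta\sum_bU_b^TX_b\phi_b=\sum_{b=0}^N(U_{b+1}-U_b)^T\mathbf p_{j+bm}.$$

Therefore

$$h\sum_{b=0}^N\|\mathbf p_{j+bm}\|^2\ge\sum_{b=1}^N\alpha_b\|\phi_b\|^2.\tag{21}$$

*Step 2: Averaging over windows.* The eigenvalues of $\Delta$ are $2-2\cos(\pi l/(N+1))$. So, as $N\to\infty$,

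$$N^{-1}\mathrm{tr}M_i\to(4\theta\lambda_i+\theta^2h^2\lambda_i^2)^{-1/2}.$$

Take $h$ and $\varepsilon$ small and then $N$ large. The average $(N+1)^{-1}\sum_b\alpha_b$ is then arbitrarily close to $\gamma/(2\sqrt\theta)-1/\theta=\gamma^2/16$, and so exceeds $\alpha$.

Extend the path by constants outside $[i,k]$, adding independent inputs at negative times. By a union bound, (21) holds w.o.p. in all windows meeting $[0,e^{cd}]$. Sum it over $i-Nm<j<k$. Each $\phi_l^2$ receives weight $m\sum_b\alpha_b$, and each $\|\mathbf p_l\|^2$ receives weight at most $h(N+1)$. Dividing by $m(N+1)$ gives (16) for any $\rho_0\ge Nh$. □

### Proof of Lemma 6

*Step 1: Concentration.* For a deterministic $f$ with $|f|\le\beta$, let $W_k^f$ be obtained with noise levels $a_*+f(\eta(k-j))$. By Lemma 5, restarting $\lfloor T_0/\eta\rfloor$ steps before $k$ changes it by at most $Ce^{-T_0/C}$. The restarted matrix is a function of the inputs in that stretch, and this function does not depend on $k$.

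Constraining $l$ of the variables in (5) to be zero changes the resulting matrix by rank at most $l$. Two regular stretches that differ in $l$ inputs therefore give bounded matrices that differ by rank at most $2l$. Their values of $\eta\,\mathrm{tr}\,QW$ differ by at most $Cl\eta$.

Extend this function to all stretches with the same Lipschitz constant in the Hamming distance. McDiarmid's inequality [13] and a union bound then apply. They show that w.o.p. all $\eta\,\mathrm{tr}\,QW_k^f$ with $T_0/\eta\le k\le e^{cd}$ are within $\varepsilon+Ce^{-T_0/C}$ of one deterministic number.

By (17), for bounded $f$ and small $\delta$,

$$\int f\,d\mu_k=\delta^{-1}\eta\,\mathrm{tr}\,Q(W_k^{\delta f}-W_k^*)+O(\delta),$$

so these integrals concentrate in the same way. The $\mu_k$ have bounded mass and uniformly exponential tails. Finitely many $f$ therefore control the bounded Lipschitz distance to any given accuracy.

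Choose a subsequence on which the means at $k=d^2$, conditioned on regularity, converge. Then $\mu_k$ settles at some $\mu$, and $\eta\,\mathrm{tr}\,QW_k^*$ settles at some $\bar m$. By (10), $\pi_k^*$ settles at $a_*+\bar m$.

*Step 2: The value of $\bar m$.* Apply Lemma 1 with $a=a_*$ for every integer $T$, using a diagonal subsequence. Denote the results by $\sigma^T$ and $\Psi_T$. By (4),

$$\Psi_T/T\to\ln(a_*+\bar m)\quad\text{as }T\to\infty.$$

Suppose $\max\sigma_z^T=e^s$ for some $z>0$. Then (8) gives $q,r\le\sqrt{\lambda e^s}$, and (11) gives

$$1/\sigma_z^T\ge z+a_*+\tfrac12\gamma e^{-s/2}=z+e^{-s},$$

a contradiction. By continuity from large $z$, we conclude that $\sigma^T\le e^s$. Also $\sigma^T\ge1/C$, because (4) implies $(S^{-1})_{kk}\ge1/\pi_k^*$.

By (9) and (11), the $\sigma^T$ are uniformly Lipschitz. Since $V\ge1/C$, the solutions of (8) forget their boundary values at a uniform exponential rate. Translates of $\sigma^T$ therefore have locally uniform subsequential limits that solve (11), with $z=0$, on a line or a half-line.

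For a limit on the whole line, put $y=(\inf\sigma)^{-1/2}$. Then $q,r\ge\sqrt\lambda/y$, so $y^2\le a_*+\gamma y/2$. Equivalently,

$$(y-e^{-s/2})\big(y-(s-1)e^{-s/2}\big)\le0.$$

Since $s<2$, this forces $y\le e^{-s/2}$, and the limit is the constant $e^s$. Thus $\sigma^T\to e^s$ and $q\to\sqrt{\lambda e^s}$ far from the endpoints. Equations (9), (12), and (15) give

$$\Psi_T/T\to\gamma e^{s/2}+a_*e^s-1-s=0.$$

Hence $\bar m=1-a_*$.

*Step 3: The measure $\mu$.* Let $\sigma(\tau)$ be a subsequential limit of $\sigma^T(T-\tau)$. Take a compactly supported Lipschitz function $\varphi$, and put $u_j=\varphi(T-\eta j)$. Differentiating $\ln\det(K+A)=\sum\ln\pi_k$ in the direction $u$ gives

$$\eta\sum_ju_j(S^{-1})_{jj}=\eta\sum_k\frac1{\pi_k^*}\Big(u_k+\eta\sum_{j<k}u_j(\mathbf x_k^T\mathbf f_{kj})^2\Big).$$

Let $d\to\infty$ and then $T\to\infty$, using Lemma 1, (10), and Steps 1 and 2. We obtain

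$$\int_0^\infty\varphi\,\sigma\,d\tau=\int_0^\infty\varphi(\tau)\,(1+\mu[0,\tau])\,d\tau.$$

So $\sigma=1+\mu[0,\tau]$, and in particular $\sigma$ is nondecreasing.

The variable $\tau$ runs backward in time. Hence (9) and (11) give

$$\sigma'=\sigma^2\int\lambda\,\frac{q-r}{q+r}\,d\nu,$$

which is bounded and continuous. The value $q(\tau)$ depends only on $\sigma$ at larger $\tau$, so comparison in (8) gives $q\ge\sqrt{\lambda\sigma}$. The ratio $w=r/\sqrt{\lambda\sigma}$ satisfies $w(0)=0$ and $w'\le\sqrt{\lambda\sigma}\,(1-w^2)$, so $w\le\tanh(\sqrt\lambda\,\vartheta)$. Therefore $(q-r)/(q+r)\ge e^{-2\sqrt\lambda\,\vartheta}$, which proves (18). □

### Proof of Lemma 7

Since $F(z)\to\sigma(0)\ge1$ at infinity, the minimum principle reduces the claim to $\mathrm{Re}\,F(i\omega)>0$ for real $\omega$.

Let $h$ be nonincreasing with $0\le h\le\sigma'$. Such an $h$ is a mixture of indicators of intervals $[0,t]$, and $\sin x/x\ge-0.22$. Hence

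$$\mathrm{Re}\,F(i\omega)\ge2-e^s+\int_0^\infty(1+\cos\omega\tau)\,\sigma'\,d\tau\ge2-e^s+0.78\int_0^\infty h.\tag{22}$$

This settles the case $s<\ln2$.

For larger $s$, put $y_0=1-\gamma/4$ and

$$b=\int\lambda e^{-2\sqrt\lambda\vartheta}d\nu,\qquad y=y_0+\frac14\int\sqrt\lambda\,e^{-2\sqrt\lambda\vartheta}d\nu.$$

Then $y$ decreases from $1$ to $y_0$, with $y'=-\frac12\sqrt\sigma\,b$. Inequality (18) says that $\sigma^{-1/2}-y$ is nonincreasing. Thus

$$y-y_0+e^{-s/2}\le\sigma^{-1/2}\le y,\qquad\sigma'\ge y^{-4}b.$$

Take

$$h=\frac b{y-y_0}\,\min\{(y-y_0)y^{-4},\ 1-y_0\}.$$

The first factor is nonincreasing in $\tau$ by the Cauchy–Schwarz inequality. So is the second, because $(y-y_0)y^{-4}$ is unimodal in $y$ and equals $1-y_0$ at $y=1$. Changing variables gives

$$\int_0^\infty h\ge M(s):=2\int_{y_0}^1\min\Big\{y^{-4},\frac{1-y_0}{y-y_0}\Big\}(y-y_0+e^{-s/2})\,dy.$$

Now let $\ln2\le s\le1$. Then $y_0\ge1-\frac12e^{-1/2}=0.6967\ldots$, and we may replace $e^{-s/2}$ by $e^{-1/2}$.

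The ratio $(y-y_0)y^{-4}/(1-y_0)$ decreases in $y_0$. At the smallest $y_0$, its maximum is attained at $y=4y_0/3$ and is below $1.03$, and the ratio is below $1$ for $y\le0.87$. Replacing the minimum by $y^{-4}$ therefore adds at most $0.03\int_{0.87}^12y^{-3}dy<0.01$. Hence $M(s)\ge M_0-0.01$, where

$$M_0=y_0^{-2}-1-\tfrac23(y_0-e^{-1/2})(y_0^{-3}-1).$$

On this range $|dM_0/dy_0|<7$ and $|dy_0/ds|\le1/4$, whereas $e^s\ge2$. So $2-e^s+0.78(M_0-0.01)$ decreases in $s$. At $s=1$ we have $M_0>0.942$, and the expression exceeds $0.008$.

Thus $2-e^s+0.78M(s)>0$ for $s\le1$. This is a continuous function of $s$ alone, so it remains positive up to some absolute $s_1\in(1,2)$. By (22), the lemma holds with $\gamma_1=2s_1e^{-s_1/2}$. □
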